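\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Q}{\mathcal{Q}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\trp}{\top}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Parameter-wise Consensus in Adaptive Coverage Control:\\
When Can Agents Defer to Better Placed Neighbours?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robots that cover a region with an unknown density function
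estimate the coefficients of its basis functions by consensus. We
ask when each coefficient can have its own consensus weights,
chosen from its own basis function, for instance to favour the
robots that sense it best. For Gaussian basis functions and
non-collinear robots at rest in the plane, we show that a rule
which learns every identifiable density must implement least
squares with one fixed, possibly non-symmetric, weight matrix. No
regularity of the rule is assumed. For widths bounded below and
rules close to undirected consensus, this condition is also
sufficient, for all gains. If all widths are allowed and a robot
retains influence on the narrow peaks centred on it, then such a
rule works exactly when the influence of each robot is the same
for all coefficients. The directed consensus of Abdul Razak,
Sukumar and Chung is stable at rest for two peaks with different
nearest robots, but it diverges for all gains for suitable triples
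of peaks. For suitable gains, we also give an example with moving
robots in which the estimates never agree, contrary to the theorem
stated for that law.
\end{abstract}

\section{Introduction}
\label{sec:intro}
A team of mobile sensors can often estimate a quantity that none
of its members could estimate alone. The usual mechanism is
consensus. Each agent corrects its estimate with its own
measurements, and also moves it towards the estimates of its
neighbours in a communication graph. See \citet{olfati2007} and
\citet{ren2005}. On an undirected graph all agents have the same
influence on the agreed value. On a directed graph some have more
than others.

In this paper, we consider the estimation problem that arises in
coverage control. In \citet{cortes2004}, agents are deployed over
a convex region according to a known density function. In
\citet{schwager2009}, the density is a combination of known basis
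functions with unknown coefficients, which the agents learn using
undirected consensus. In \citet{razak2019}, the authors observe
that an agent far from the peak of a basis function learns little
about its coefficient, and can spoil the estimates of better
placed agents. They therefore give each parameter its own directed
graph, in which an agent listens only to neighbours that are at
least as close to the peak. They state a convergence theorem and
report faster convergence in experiments with two parameters. This
suggests a general question: \emph{which ways of choosing the
consensus weights, one parameter at a time, preserve the ability
of the team to learn?}

Convergence results for cooperative gradient estimators, such as
\citet{chen2014} for undirected graphs and \citet{javed2022} for
directed graphs, use one graph for all parameters. Different
weights for different blocks of parameters appear in
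\citet{plata2015} and \citet{alghunaim2020}. In the latter work,
which is the closest on the positive side, the gradients are
rescaled so as to cancel the unequal influence of the agents. In
\citet{mitra2018}, each part of a state vector is propagated along
its own tree, and a triangular decomposition removes the feedback
between the parts. On the negative side, \citet{sethares1992}
gives destabilizing inputs for a single adaptive filter that
applies a scalar nonlinearity to its regressor. We are not aware
of an earlier characterization of the parameter-wise consensus
rules that work.

In this work, we take Gaussian basis functions and non-collinear
agents at rest in the plane. Let $x\in\R^N$ list the values of a
basis function at the $N$ agents, and let $\pi_i$ be the influence
of agent $i$ on its coefficient. Our main result is that a rule
can learn every identifiable density only if
\[
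 \pi_i\ \propto\ (Wx)_i/x_i
\]
for one matrix $W$ that is common to all basis functions. The rule
may be discontinuous and non-local, and the gains may be tuned to
each problem. The result leads to a necessary and sufficient
condition in two settings. The first allows all widths, and
requires that an agent retain influence on the narrow peaks
centred on it. There the influences must be constant. The second
has widths bounded below and rules close to undirected consensus.
There we obtain a distributed rule which favours better placed
agents and converges for all gains. We also show that the law of
\citet{razak2019} can diverge with three parameters, and that
Theorem~3 of that paper does not hold as stated.

Section \ref{sec:problem} formulates the problem, and section
\ref{sec:directed} treats directed consensus. General rules are
studied in section \ref{sec:reliable}. Section \ref{sec:closed}
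gives the example with moving robots, and section
\ref{sec:conclusion} concludes.

\section{Problem Formulation}
\label{sec:problem}
Let $\Q\subset\R^2$ be compact and convex. There are $N\ge3$
agents at distinct interior points $P=(p_1,\dots,p_N)$, with
Voronoi cells $\V_i\subset\Q$. Two agents are neighbours if their
cells share an edge. The density is $\phi(q)=\K(q)^\trp a$, where
$a\in\R^m$ is unknown, its entries exceed $a_{\min}>0$, and
\[
 \K^j(q)=\exp\bigl(-\|q-c_j\|^2/s_j^2\bigr),\qquad j=1,\dots,m.
\]
We call $\theta_j=(c_j,s_j)$ a \emph{source}, with centre
$c_j\in\Q$ and width $s_j$. Agent $i$ measures $\phi(p_i)$ and
keeps an estimate $\hat a_i$, with error $\tilde a_i=\hat a_i-a$.

\subsection{Adaptive coverage law}
For differential drive robots, the feedback of \citet{razak2019}
gives the following closed loop, in which the headings do not
appear. With $\K_i=\K(p_i)$,
\begin{align}
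 \dot p_i&=-k_1(p_i-\hat C_i),\qquad
 \dot{\hat a}_i=\Gamma\operatorname{Proj}(g_i),
 \label{eq:loop1}\\
 g_i&=-k_2F_i\dot p_i-\gamma(\Lambda_i\hat a_i-\lambda_i)
 -\zeta\sum_k\diag(\ell^1_{ik},\dots,\ell^m_{ik})
 (\hat a_i-\hat a_k),
 \label{eq:loop2}\\
 \dot\Lambda_i&=-\alpha\Lambda_i+\K_i\K_i^\trp,\qquad
 \dot\lambda_i=-\alpha\lambda_i+\K_i\phi(p_i).
 \label{eq:loop3}
\end{align}
The filters start at zero, so that $\lambda_i=\Lambda_ia$. The
sensing function is $f_i(q)=\exp(-\|q-p_i\|^2/\sigma^2)$. The
point $\hat C_i$ is the centroid of $\V_i$ for the weight
$f_i\,(\K^\trp\hat a_i-\gamma_0f_i)$, where
$0<\gamma_0\le\min\phi$, and
$F_i=\int_{\V_i}f_i(q)\K(q)(q-p_i)^\trp dq$. As in
\citet{schwager2009}, $\operatorname{Proj}$ sets a negative entry
of $g_i$ to zero when the corresponding estimate equals
$a_{\min}$. The gains are positive, and we take $\Gamma$ to be
diagonal.

The weights $\ell^j_{ik}\ge0$ define a Laplacian $L_j$ by
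$(L_jy)_i=\sum_k\ell^j_{ik}(y_i-y_k)$. We say that $i$
\emph{listens} to $k$ if $\ell^j_{ik}>0$. If this graph has a
rooted spanning tree, then zero is a simple eigenvalue of $L_j$,
the other eigenvalues have positive real parts, and there is a
unique probability vector $\pi$ with $\pi^\trp L_j=0$
[see \citet{ren2005}]. Consensus alone would lead to the value
$\pi^\trp y(0)$, so we call $\pi_i$ the \emph{influence} of
agent $i$.

\subsection{Consensus rules and the error system}
Until section \ref{sec:closed}, the agents are at rest. The
possible sources form a set $\Theta=U\times S$. Here $U\subset\Q$
is non-empty, open and connected, and $S\subset(0,\infty)$ is a
single width or a non-empty open interval.

\begin{definition}
A \emph{consensus rule} is any map that assigns to each
$\theta\in\Theta$ the Laplacian $L(\theta)$ of a weighted directed
graph on the agents with a rooted spanning tree. Parameter $j$
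uses $L_j=L(\theta_j)$.
\end{definition}

The rule may depend on $P$ in any way. For $\theta=(c,s)$, let
$\pi(\theta)$ be the influence vector of $L(\theta)$, and put
\[
 x_i(\theta)=\exp(-\|p_i-c\|^2/s^2),\qquad
 \psi_i(\theta)=\pi_i(\theta)\,x_i(\theta).
\]
For sources $\theta_1,\dots,\theta_m$, let $X$ and $\Psi$ be the
$N\times m$ matrices with columns $x(\theta_j)$ and
$\psi(\theta_j)$, and let $D_j=\diag x(\theta_j)$. The sources are
\emph{identifiable} if $X$ has rank $m$. This means that the
measurements determine $a$. For agents at rest it is the
excitation condition of \citet{schwager2009}.

Let $z^j\in\R^N$ list the errors of the agents in parameter $j$.
At rest, the filters have the steady state
$\Lambda_i=\K_i\K_i^\trp/\alpha$, and near the true parameters the
projection is inactive. The adaptation law then becomes the
\emph{error system}
\begin{equation}
 \dot z^j=-\zeta_jL_jz^j-\gamma_jD_je,\qquad
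 e=\sum_{k=1}^mD_kz^k,
 \label{eq:error}
\end{equation}
with $\zeta_j=\Gamma_{jj}\zeta$ and
$\gamma_j=\Gamma_{jj}\gamma/\alpha$. The entry $e_i$ is the
prediction error of agent $i$. We allow arbitrary gains
$\zeta_j,\gamma_j>0$ and write \eqref{eq:error} as $\dot z=-Az$.
It is \emph{stable} if all solutions tend to zero, and
\emph{divergent} if some solution grows exponentially.

\begin{definition}
A rule is \emph{reliable} if, for every $m$ and all identifiable
sources in $\Theta$, the error system is stable for some choice of
gains. It is \emph{unconditionally reliable} if this holds for
every choice of gains.
\end{definition}

\subsection{A determinant formula}
\begin{lemma}
\label{lem:det}
Let $G=\diag(\gamma_1,\dots,\gamma_m)$.
\begin{enumerate}
 \item If $m=N$, then $\det A$ is a positive multiple of
 $\det X\det\Psi$. Thus stability requires $\det X\det\Psi>0$. If
 $\det X\det\Psi<0$, the system is divergent for all gains.
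 \item If the eigenvalues of $G\Psi^\trp X$ have positive real
 parts, then the system is stable for all sufficiently large
 $\zeta_1=\dots=\zeta_m=\zeta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $z^j=b_j\one+y^j$ with $b_j=\pi(\theta_j)^\trp z^j$. The
vector $y^j$ lies in $\ker\pi(\theta_j)^\trp$, which is invariant
under $L_j$. Let $L'$ be the direct sum of the restrictions of
$\zeta_jL_j$ to these subspaces. For suitable matrices $B_1,B_2$
that do not depend on the $\zeta_j$,
\[
 e=Xb+B_1y,\qquad \dot b=-G\Psi^\trp e,\qquad \dot y=-B_2e-L'y.
\]
Hence $A$ is similar to
\[
 \begin{pmatrix}G\Psi^\trp&0\\B_2&I\end{pmatrix}
 \begin{pmatrix}X&B_1\\0&L'\end{pmatrix}.
\]
For $m=N$ both factors are square, and $\det G\det L'>0$. If
$\det A<0$, then $A$ has a negative real eigenvalue. This proves
statement 1.

In statement 2 we have $L'=\zeta L''$ with $L''$ fixed. As
$\zeta\to\infty$, the function $\det(A-\mu I)/\det L'$ tends
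locally uniformly to $\det(G\Psi^\trp X-\mu I)$. So $m$
eigenvalues of $A$ tend to those of $G\Psi^\trp X$. Since
$A/\zeta\to0\oplus L''$ in these coordinates, the real parts of
the others tend to $+\infty$.
\end{proof}

\section{Directed Consensus}
\label{sec:directed}
The \emph{directed rule} of \citet{razak2019} sets $\ell^j_{ik}=1$
if $k$ is a neighbour of $i$ with $X_{kj}\ge X_{ij}$, and
$\ell^j_{ik}=0$ otherwise. Suppose that $c_j$ has a unique nearest
agent $r_j$. For $i\ne r_j$ we have $c_j\notin\V_i$, so some
neighbour of $i$ is strictly closer to $c_j$. This is the greedy
routing property of Delaunay graphs [see \citet{bose2004} and
Lemma~3 of \citet{razak2019}]. The agent $r_j$ listens to nobody.
It is therefore the root of the graph and has all the influence.

\subsection{Two parameters}
\begin{theorem}
\label{thm:two}
Let $m=2$, and suppose that the centres have unique nearest agents
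$r_1\ne r_2$. Then the error system of the directed rule is stable
for all gains.
\end{theorem}
\begin{proof}
Suppose that $-Az=\mu z$ with $z\ne0$ and $\re\mu\ge0$. Put
$y_i^j=X_{ij}z_i^j$ and $M=\max_{i,j}|y_i^j|$. With $j'=3-j$,
\[
 \Bigl(\mu+\gamma_jX_{ij}^2+\zeta_j\sum_k\ell^j_{ik}\Bigr)y_i^j
 =-\gamma_jX_{ij}^2\,y_i^{j'}
 +\zeta_j\sum_k\ell^j_{ik}\frac{X_{ij}}{X_{kj}}\,y_k^j .
\]
Every ratio that occurs with a positive weight is at most one. If
$i\ne r_j$, one of them is less than one, and so $|y_i^j|<M$. If
$i=r_j$, the sums vanish and $i\ne r_{j'}$, so
$|y_i^j|\le|y_i^{j'}|<M$. This contradicts the definition of $M$.
\end{proof}

\begin{remark}
If $r_1=r_2=r$, then $\dot z_r^1$ and $\dot z_r^2$ are constant
multiples of $e_r$. A combination of $z_r^1$ and $z_r^2$ is then
conserved, and the system is not stable.
\end{remark}

\subsection{Three parameters}
For triples $p=(p_1,p_2,p_3)$ and $u=(u_1,u_2,u_3)$ in the plane,
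put
\[
 \Delta(p,u)=\det\bigl[(p_i-p_1)^\trp(u_j-u_1)\bigr]_{i,j=2,3}.
\]
This is four times the product of the signed areas of the two
triangles. Subtracting the first row and then the first column
from the others gives
\begin{equation}
 \det\bigl[\exp(t\,p_i^\trp u_j)\bigr]_{i,j=1}^3
 =t^2\Delta(p,u)+O(t^3)\qquad(t\to0),
 \label{eq:flat}
\end{equation}
uniformly for bounded triples.

\begin{theorem}
\label{thm:three}
Let $v$ be an interior point of $\Q$ with exactly three nearest
agents, and let $s>0$. Every neighbourhood of $v$ contains the
centres of three identifiable sources of width $s$, with three
different nearest agents, for which the error system of the
directed rule is divergent for all gains.
\end{theorem}
\begin{proof}
Take $v=0$, and let the nearest agents be $1,2,3$. They are
pairwise neighbours and lie on a circle, so they are not
collinear. Define $u_1,u_2,u_3$ by requiring that
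$\bigl((p_2-p_1)^\trp u_j,\ (p_3-p_1)^\trp u_j\bigr)$ equal
\[
 (-1,-1),\qquad(1,-5),\qquad(-5,1)
\]
for $j=1,2,3$ respectively. Then $p_i^\trp u_j$, $i\le3$, is
largest only at $i=j$, and $\Delta(p,u)=4-16<0$.

Put $c_j=\epsilon u_j$ with $\epsilon>0$ small. Agent $j$ is the
unique nearest agent to $c_j$, and agents $1,2,3$ are closer to
every $c_j$ than all other agents. They therefore listen only to
each other. Their errors form an autonomous subsystem, which is
\eqref{eq:error} with $N=m=3$. For this subsystem
$\Psi=\diag(X_{11},X_{22},X_{33})$. Up to positive row and column
factors, $X$ is the matrix in \eqref{eq:flat} with
$t=2\epsilon/s^2$. Hence $\det X<0$. The sources are thus
identifiable, and lemma \ref{lem:det} gives divergence.
\end{proof}

\section{Reliable Consensus Rules}
\label{sec:reliable}
One might hope to repair the directed rule by making the
preference for better placed agents gradual. We now show that very
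few preferences are possible.

\begin{definition}
A rule has \emph{least-squares form} if there are an invertible
$N\times N$ matrix $W$ and a function $\rho:\Theta\to(0,\infty)$
such that
\begin{equation}
 \psi(\theta)=\rho(\theta)\,Wx(\theta)
 \qquad\text{for all }\theta\in\Theta.
 \label{eq:ls}
\end{equation}
\end{definition}

To explain the name, suppose that all agents hold the estimate
$\hat a$, and let $d$ be the vector of measurements. By the proof
of lemma \ref{lem:det}, the consensus values are stationary when
$\Psi^\trp(X\hat a-d)=0$. Under \eqref{eq:ls} these are the normal
equations $X^\trp W^\trp(X\hat a-d)=0$, with a weight that does
not depend on the sources. We do not require $W$ to be symmetric
or definite.

\subsection{A necessary condition}
Open subsets of $\Theta$ are taken in the relative topology, and
$\partial_1,\partial_2$ denote derivatives with respect to the
coordinates of the centre.

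\begin{lemma}
\label{lem:gauss}
Let $O\subset\Theta$ be non-empty and open.
\begin{enumerate}
 \item The vectors $x(\theta)$, $\theta\in O$, span $\R^N$.
 \item A real matrix that has all these vectors as eigenvectors is
 a multiple of $I$.
 \item If the agents are not collinear, then
 $x,\partial_1x,\partial_2x$ are linearly independent at every
 $\theta\in\Theta$.
\end{enumerate}
\end{lemma}
\begin{proof}
For fixed $s$, the functions $c\mapsto\exp(2p_i^\trp c/s^2)$ are
linearly independent on every open set. This gives statement 1. In
statement 2, $O$ is the union of finitely many relatively closed
sets, on each of which $x$ lies in one eigenspace. One of them has
an interior point, so that eigenspace is $\R^N$. For statement 3,
divide the $i$-th entries of the three vectors by $x_i$. The
resulting rows $(1,\,2(p_i-c)^\trp/s^2)$ have rank three.
\end{proof}

The next lemma is a relative of the fundamental theorem of
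projective geometry [see \citet{artstein2017}] and of the rigidity
of orientation preserving maps of planar grids
[\citet{barany2021}]. We need it for a curved subset of a
projective space and without continuity, so we give a proof. The
reduction to an additive functional equation is a classical
device in that subject.

\begin{lemma}
\label{lem:sign}
Let the agents be non-collinear, and let
$\psi:\Theta\to\R^N\setminus\{0\}$ be any map. Assume one of the
following conditions on $N$-tuples of sources.
\begin{itemize}
 \item[(a)] $\det X\det\Psi>0$ whenever $\det X\ne0$.
 \item[(b)] $\det X\det\Psi\ge0$ always, and the components of
 $\psi$ are real analytic and linearly independent.
\end{itemize}
Then there is an invertible matrix $W$ such that $\psi(\theta)$ is
a multiple of $Wx(\theta)$ for every $\theta\in\Theta$.
\end{lemma}
\begin{proof}
We first prove the statement near an arbitrary
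$\theta_0\in\Theta$.

\emph{Step 1: coordinates.} Choose reference sources
$\theta_1,\dots,\theta_N$ such that the following matrices are
invertible:
\begin{itemize}
 \item $X$, and $X$ with any one column replaced by
 $x(\theta_0)$;
 \item $X$ with any three columns replaced by $x(\theta_0)$,
 $\partial_1x(\theta_0)$, $\partial_2x(\theta_0)$;
 \item in case (b), $\Psi$, and $\Psi$ with any one column
 replaced by $\psi(\theta_0)$.
\end{itemize}
This is possible because each of these finitely many determinants
is analytic on the connected set $\Theta^N$, and none vanishes
identically, by lemma \ref{lem:gauss} and (b). In both cases
$\det X\det\Psi>0$. Put $u(\theta)=X^{-1}x(\theta)$ and
$v(\theta)=\Psi^{-1}\psi(\theta)$. Replacing the reference sources
with indices in a set $J$ by arbitrary sources $\theta'_k$ gives
\begin{equation}
 \det[u_i(\theta'_k)]_{i,k\in J}\ \det[v_i(\theta'_k)]_{i,k\in J}
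 \ \ge\ 0 .
 \label{eq:minors}
\end{equation}
In case (a) this is strict when the first factor is non-zero.

On a small neighbourhood $O$ of $\theta_0$, each $u_i$ has a
constant non-zero sign. By \eqref{eq:minors} with $|J|=1$, the
function $v_i$ has the same sign. In case (b) we use here that
$v_i$ is continuous and $v_i(\theta_0)\ne0$. Changing the signs of
$u_i$ and $v_i$ together preserves \eqref{eq:minors}, so we may
assume that all are positive on $O$.

\emph{Step 2: a power law.} Fix three indices, say $1,2,3$, and
put
\[
 \xi_1=\log\frac{u_1}{u_2},\quad \xi_2=\log\frac{u_2}{u_3},\qquad
 \eta_1=\log\frac{v_1}{v_2},\quad \eta_2=\log\frac{v_2}{v_3},
\]
together with $\xi_3=\xi_1+\xi_2$ and $\eta_3=\eta_1+\eta_2$. By
the choice of reference sources, $(u_1,u_2,u_3)$ and its two
derivatives are independent at $\theta_0$. So $(\xi_1,\xi_2)$ has
rank two there, and the image of $O$ contains an open square $R$
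centred at the image of $\theta_0$. Replace $O$ by its part that
is mapped into $R$. By \eqref{eq:minors} with $|J|=2$, for
$\theta,\theta'\in O$,
\begin{equation}
 \xi_k(\theta)<\xi_k(\theta')\ \Longrightarrow\
 \eta_k(\theta)\le\eta_k(\theta'),\qquad k=1,2,3.
 \label{eq:mono}
\end{equation}
On the open interval $\xi_k(O)$, define the finite non-decreasing
function
\[
 h_k(t)=\sup\{\eta_k(\theta):\theta\in O,\ \xi_k(\theta)<t\}.
\]
By \eqref{eq:mono}, $\eta_k\to h_k(t)$ along any sequence on which
$\xi_k$ increases strictly to $t$. Taking preimages of
$(t_1-1/n,\,t_2-1/n)$, we obtain
\[
 h_1(t_1)+h_2(t_2)=h_3(t_1+t_2)\qquad\text{on }R.
\]
It follows that
$h_1(t_1+\delta)-h_1(t_1)=h_2(t_2+\delta)-h_2(t_2)$ whenever both
sides are defined. These increments thus depend only on $\delta$.
Being monotone, $h_1$ and $h_2$ are affine with a common slope
$\beta\ge0$. Since $h_k(\xi_k(\theta))\le\eta_k(\theta)\le h_k(t)$
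for $t>\xi_k(\theta)$, we have $\eta_k=h_k\circ\xi_k$ for $k=1,2$.
Hence, with positive constants $w,w'$,
\[
 v_1/v_2=w\,(u_1/u_2)^\beta,\qquad v_3/v_2=w'\,(u_3/u_2)^\beta
 \qquad\text{on }O.
\]
The value $\beta=0$ is excluded by strictness in case (a), and by
analyticity and linear independence in case (b).

\emph{Step 3: the exponent.} By \eqref{eq:minors} with $|J|=3$,
the map $(y_1,y_2)\mapsto(y_1^\beta,y_2^\beta)$ reverses the
orientation of no triangle in some open subset of the positive
quadrant. Three distinct collinear points are a limit of triangles
of either orientation, so their images are collinear. The image of
a segment on which $y_1+y_2$ is constant has slope
$-(y_2/y_1)^{\beta-1}$. This is constant only if $\beta=1$.

\emph{Step 4: gluing.} Applying steps 2 and 3 to all triples of
indices shows that, near $\theta_0$, the vector $v$ is a multiple
of $Eu$ for a fixed invertible diagonal matrix $E$. So $\psi$ is a
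multiple of $Wx$ there, with $W=\Psi EX^{-1}$. If $W$ and $W'$
work on overlapping open sets, then $W^{-1}W'$ is a multiple of
$I$ by lemma \ref{lem:gauss}. Since $\Theta$ is connected, one
matrix works everywhere.
\end{proof}

\begin{theorem}
\label{thm:main}
Let the agents be non-collinear.
\begin{enumerate}
 \item Every reliable consensus rule has least-squares form.
 \item Suppose that a rule does not have this form, and that the
 functions $\psi_1,\dots,\psi_N$ are real analytic and linearly
 independent. Then there is a non-empty open set of identifiable
 $N$-tuples of sources for which the error system is divergent for
 all gains.
\end{enumerate}
\end{theorem}
\begin{proof}
The conclusion of lemma \ref{lem:sign} implies \eqref{eq:ls}.
Indeed $\one^\trp\psi>0$, so the continuous function
$\one^\trp Wx$ has no zeros. After changing the sign of $W$ if
necessary it is positive, and so is $\rho$.

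A reliable rule satisfies condition (a) by lemma \ref{lem:det},
which proves statement 1. In statement 2, condition (b) must fail.
Thus $\det X\det\Psi<0$ on a non-empty open set, and lemma
\ref{lem:det} applies.
\end{proof}

\subsection{Sources of arbitrary width}
\begin{corollary}
\label{cor:const}
Let the agents be non-collinear and
$\Theta=\operatorname{int}\Q\times(0,\infty)$. Assume that, for
each $i$, the influence $\pi_i(p_i,s)$ does not tend to zero as
$s\to0$. Then the following are equivalent:
\begin{enumerate}
 \item the rule is reliable;
 \item the rule is unconditionally reliable;
 \item $\pi(\theta)$ does not depend on $\theta$.
\end{enumerate}
\end{corollary}
\begin{proof}
Let the rule be reliable, so that \eqref{eq:ls} holds. As $s\to0$,
the vector $x(p_i,s)$ tends to the coordinate vector
$\mathbf e_i$. By the assumption, $\psi/\|\psi\|\to\mathbf e_i$
along some sequence of widths. Hence $W\mathbf e_i$ is a multiple
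of $\mathbf e_i$. So $W$ is diagonal, and
$\pi_i=W_{ii}/\sum_kW_{kk}$ is constant.

Now let $\pi$ be constant. Its entries are positive by the
assumption, and the usual Lyapunov argument applies. For
$V=\sum_{i,j}\pi_i(z_i^j)^2/\gamma_j$, the relations
$\pi^\trp L_j=0$ give
\[
 \dot V=-2\sum_i\pi_ie_i^2-\sum_j\frac{\zeta_j}{\gamma_j}
 \sum_{i,k}\pi_i\ell^j_{ik}(z_i^j-z_k^j)^2 .
\]
This vanishes only if $z^j=b_j\one$ for all $j$ and $Xb=0$. It is
therefore negative definite for identifiable sources, whatever the
gains. Finally, statement 2 implies statement 1.
\end{proof}

\begin{remark}
The assumption holds if the agent nearest to a centre never has
less influence on it than another agent. A reliable rule with this
property gives every agent the influence $1/N$ on every source.
There is an analogue in opinion pooling, where event-by-event
pooling over at least three alternatives must use fixed weights
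[\citet{mcconway1981}].
\end{remark}

\subsection{Rules close to undirected consensus}
When the widths are bounded below, non-diagonal matrices $W$ do
occur. Let $L_0$ be the Laplacian of a connected undirected graph
with weights $\ell^0_{ik}$. The following proof is a passivity
argument with $W$ as the multiplier.

\begin{theorem}
\label{thm:near}
Let the agents be non-collinear and $\inf S>0$. There is
$\epsilon>0$, depending only on $P$, $\Theta$ and $L_0$, such that
the following are equivalent for every rule with
$\sup_\theta\|L(\theta)-L_0\|\le\epsilon$:
\begin{enumerate}
 \item the rule is reliable;
 \item the rule is unconditionally reliable;
 \item the rule has least-squares form.
\end{enumerate}
\end{theorem}
\begin{proof}
By theorem \ref{thm:main}, it suffices to deduce statement 2 from
statement 3. Normalize $W$ to have operator norm one. As
$\epsilon\to0$, we have $\pi(\theta)\to\one/N$ uniformly. By
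\eqref{eq:ls}, any limit point of the corresponding matrices $W$
maps every $x(\theta)$ to a non-negative multiple of itself. By
lemma \ref{lem:gauss} it equals $I$. Thus $W$ is as close to $I$
as we wish when $\epsilon$ is small.

Put $\omega=\exp(\mathrm i\pi/4)$, so that $\re(\omega e^*We)>0$
for non-zero $e\in\mathbb C^N$. Fix $\theta$, and write
$L=L(\theta)$ and $D=\diag x(\theta)$. We claim that, for
$\re\tau\ge0$ and $\im\tau\ge0$,
\begin{equation}
 (\tau I+L)y=De\ \Longrightarrow\ \re(\omega\,e^*WDy)\ge0 .
 \label{eq:sector}
\end{equation}
To see this, define
\[
 R(\tau)=\begin{cases}
 |\tau|\,(\tau I+L)^{-1},&|\tau|\ge1,\\
 (\tau I+L+\one\pi(\theta)^\trp)^{-1},&|\tau|<1 .
 \end{cases}
\]
For $L=L_0$ this matrix is normal. Its eigenvalues lie in the
closed fourth quadrant, with moduli in a compact subinterval of
$(0,\infty)$ that does not depend on $\tau$. The diagonal entries
of $D$ are at most one, and they are bounded below since
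$\inf S>0$. Hence, for $L=L_0$ and $W=I$,
\[
 \re\bigl(\omega\,e^*WDR(\tau)De\bigr)\ge\kappa\|e\|^2
\]
with $\kappa>0$ independent of $\tau$ and $\theta$. Replacing
$L_0$ by $L$ changes $R(\tau)^{-1}$ by a uniformly small amount.
So for small $\epsilon$ the inequality holds for the actual $L$
and $W$, with $\kappa/2$ in place of $\kappa$. This proves
\eqref{eq:sector} for $|\tau|\ge1$.

For $|\tau|<1$, put $b=\pi(\theta)^\trp y$. Then
$\tau b=\psi^\trp e$ and $y=R(\tau)De+b\one/(1+\tau)$. By
\eqref{eq:ls} we have $WD\one=\psi/\rho$, and therefore
\[
 e^*WDy=e^*WDR(\tau)De+\frac{|b|^2}{\rho}\,\frac{\bar\tau}{1+\tau}.
\]
The last term is zero or has argument between $-135^\circ$ and
$0$. Its product with $\omega$ thus has non-negative real part,
and the claim is proved.

Now let the sources be identifiable, and suppose that $-Az=\mu z$
with $\re\mu\ge0$. By conjugation we may assume $\im\mu\ge0$. The
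vectors $y^j=-(\zeta_j/\gamma_j)z^j$ satisfy
$((\mu/\zeta_j)I+L_j)y^j=D_je$. By \eqref{eq:sector},
\[
 \re(\omega\,e^*We)=-\sum_j\frac{\gamma_j}{\zeta_j}
 \re(\omega\,e^*WD_jy^j)\le0,
\]
so $e=0$. Then $L_jz^j=-(\mu/\zeta_j)z^j$, which forces
$z^j=b_j\one$. Finally $Xb=e=0$ gives $z=0$.
\end{proof}

\begin{remark}
\label{rem:design}
The choice $W=I+tL_0$ gives the rule
\[
 \ell_{ik}(\theta)=\frac{\ell^0_{ik}}{w_i(\theta)},\qquad
 w_i(\theta)=1+t\sum_k\ell^0_{ik}
 \Bigl(1-\frac{x_k(\theta)}{x_i(\theta)}\Bigr),
\]
whose influence vector is proportional to $w$. It uses only the
values of the basis function at adjacent agents. An agent that
senses a source better than they do has $w_i>1$, and listens less
on that parameter. Under the assumptions of theorem
\ref{thm:near}, this rule is unconditionally reliable for all
small $t>0$.
\end{remark}

\subsection{Power rules on the line and in the plane}
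A more obvious way to soften the directed rule is the \emph{power
rule} $\ell_{ik}(\theta)=\ell^0_{ik}\,x_k(\theta)^\beta$ with
$\beta>0$. By detailed balance, $\pi_i\propto x_i^\beta$.

\begin{proposition}
\label{prop:line}
Let all sources have the same width $s$, and let $\beta>0$. If the
agents are collinear, the power rule is reliable. Otherwise its
error system is divergent for all gains on a non-empty open set of
identifiable $N$-tuples of sources.
\end{proposition}
\begin{proof}
Let the agents be collinear and the sources identifiable. Then
$m\le N$, and the centres have distinct projections on the line.
Order the agents and these projections along it. We use two
classical facts [see \citet{pinkus2010}]. All minors of
$[\exp(t_it'_j)]$ are positive when $t$ and $t'$ are strictly
increasing, and a square matrix with all minors positive has
positive eigenvalues. By the first fact, all minors of $X$ and
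$\Psi$ are positive. By the Cauchy--Binet formula, so are those of
$G\Psi^\trp X$. The second fact and lemma \ref{lem:det} give
stability for large $\zeta$.

For the other case, the functions $\psi_i\propto x_i^{1+\beta}$
are analytic and linearly independent, as in lemma
\ref{lem:gauss}. Suppose that \eqref{eq:ls} holds, and choose
$i,k$ with $\|p_i-p_k\|$ maximal. Then
$x_i^{1+\beta}(Wx)_k=x_k^{1+\beta}(Wx)_i$. After a common factor
is cancelled, both sides are non-zero sums of exponentials in $c$.
Comparing exponents gives $(1+\beta)(p_i-p_k)=p_l-p_{l'}$ for some
$l,l'$, which contradicts maximality. Theorem \ref{thm:main} now
applies.
\end{proof}

\begin{remark}
The last argument excludes \eqref{eq:ls} for collinear agents too,
so non-collinearity cannot be dropped from theorem
\ref{thm:main}. The contrast resembles the theorem of
\citet{mairhuber1956}, by which interpolation determinants can
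avoid zero on an interval but not on a planar region.
\end{remark}

\section{Closed Loop with Differential Drive Robots}
\label{sec:closed}
Theorem~3 of \citet{razak2019} asserts that, under
\eqref{eq:loop1}--\eqref{eq:loop3} with the directed rule, the
prediction errors and the differences $\hat a_i-\hat a_k$ tend to
zero. Its proof takes the quadratic form of each $L_j$ to be
non-negative, which is true only for balanced graphs. We show that
the conclusion itself can fail, with the motion, the filters and
the projection included.

\begin{theorem}
\label{thm:closed}
There are a triangle $\Q$, three sources of equal width in $\Q$,
constants $\sigma,\gamma_0$, a parameter vector $a$ and a
configuration $P^*$ of three robots with the following properties
under the directed rule.
\begin{enumerate}
 \item The sources are identifiable at $P^*$, and $P^*$ is
 asymptotically stable when $a$ is known.
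 \item The equilibrium of \eqref{eq:loop1}--\eqref{eq:loop3} with
 $P=P^*$ and $\hat a_i=a$ is unstable for all gains.
 \item For every $k_2>0$, one can choose $a_{\min}$ and the other
 gains so that, for a non-empty open set of initial positions and
 estimates,
 \[
  \inf_{t\ge0}\K(p_1)^\trp\tilde a_1>0,\qquad
  \inf_{t\ge0}\max_{i,k}\|\hat a_i-\hat a_k\|>0 .
 \]
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Step 1: the configuration.} Let $n_1,n_2,n_3$ be the unit
vectors at angles $0^\circ,120^\circ,240^\circ$. Let $\Q$ have
vertices $2n_i$, and let $P^0$ consist of the points $\frac56n_i$.
Take $a=(1,2,2)^\trp$, $\gamma_0=1$, a common width $s$, and
\[
 c_1=(0.1,\,0.05),\qquad c_2=(0.2,\,0.5),\qquad c_3=(0.2,\,-0.5).
\]
At $P^0$, the three distances from each $c_j$ to the robots are
different, and robot $j$ is nearest. So the graphs are constant
near $P^0$. The centres are in clockwise order, which gives
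$\Delta(P^0,c)<0$.

Let $T(P)$ list the centroids $\hat C_i$ computed with the true
$a$. It is smooth in $(P,s^{-2},\sigma^{-2})$ near $(P^0,0,0)$.
At $s^{-2}=\sigma^{-2}=0$ the weight is constant. The cells of
$P^0$ are kites of area $\sqrt3$ with centroids $\frac56n_i$, so
$T(P^0)=P^0$. Under displacements $u_i$, the common edge $E_{ik}$
of two cells moves outwards from $\V_i$ with normal velocity
$[(q-p_i)^\trp u_i-(q-p_k)^\trp u_k]/\|p_i-p_k\|$. Since
$\sqrt3\,\|p_i-p_k\|=5/2$, we get
\[
 u^\trp T'(P^0)u=\frac25\sum_{i<k}\int_{E_{ik}}
 \bigl[(q-p_i)^\trp u_i-(q-p_k)^\trp u_k\bigr]^2dq
 \le\frac45\sum_iu_i^\trp M_iu_i ,
\]
where $M_i=\sum_{k\ne i}\int_{E_{ik}}(q-p_i)(q-p_i)^\trp dq$. The
two inner edges of $\V_1$ are $t(\frac12,\pm\frac{\sqrt3}2)$ with
$0\le t\le1$. Hence $M_1=\diag(\frac{13}{18},\frac12)$, and by
symmetry $u^\trp T'(P^0)u\le\frac{26}{45}\|u\|^2$.

By the implicit function theorem, for large $s$ and $\sigma$ the
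map $T$ has a fixed point $P^*$, close to $P^0$, with
$u^\trp T'(P^*)u\le\frac23\|u\|^2$. Consequently
\begin{equation}
 (P-P^*)^\trp(P-T(P))\ge\tfrac14\|P-P^*\|^2
 \qquad\text{near }P^*.
 \label{eq:trap}
\end{equation}
By \eqref{eq:flat} with $t=2/s^2$, we also have $\det X<0$ at
$P^*$. Fix such $s$ and $\sigma$, with $\min\phi>1$. This proves
statement 1. From now on $X$, $A$ and $e$ are evaluated at $P^*$.
Since $\Psi=\diag(X_{11},X_{22},X_{33})$, lemma \ref{lem:det}
gives $\det A<0$ for all gains.

\emph{Step 2: instability.} The filter enters \eqref{eq:loop2}
only through $\Lambda_i\tilde a_i$, so its variation has no first
order effect at $\tilde a_i=0$. With $u=P-P^*$ and
$H=k_1(I-T'(P^*))$, the linearization therefore has the autonomous
part
\[
 \begin{pmatrix}I&0\\ *&I\end{pmatrix}
 \begin{pmatrix}\dot u\\\dot z\end{pmatrix}
 =-\begin{pmatrix}H&*\\0&A\end{pmatrix}
 \begin{pmatrix}u\\z\end{pmatrix}.
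\]
The symmetric part of $H$ is positive definite, so
$\det H\det A<0$. Thus the linearization has a positive real
eigenvalue, which proves statement 2.

\emph{Step 3: a false equilibrium at rest.} Take $\Gamma=I$ and
$\gamma=\alpha$, so that
\[
 (Az)_i^j=X_{ij}e_i+\zeta(L_jz^j)_i .
\]
We index rows by $\nu=(i,j)$. Let $o_{ij}\in\{1,2,3\}$ be the rank
of robot $i$ in order of increasing distance from $c_j$. For
$\kappa>0$ put
\[
 \xi_i^1=\kappa\,o_{i1},\qquad
 \xi_i^j=1/X_{jj}+\kappa\,o_{ij}\quad(j=2,3).
\]
Then
\begin{equation}
 A_{\nu\nu}\xi_\nu-\sum_{\nu'\ne\nu}|A_{\nu\nu'}|\xi_{\nu'}
 =X_{ij}\Bigl(X_{ij}\xi_i^j-\sum_{k\ne j}X_{ik}\xi_i^k\Bigr)
 +\zeta(L_j\xi^j)_i .
 \label{eq:margin}
\end{equation}
For $\nu=(2,2)$ this is $X_{22}(1-X_{23}/X_{33})+O(\kappa)$,
independently of $\zeta$. It is positive for small $\kappa$, and
the same holds for $\nu=(3,3)$. For $i\ne j$ we have
$(L_j\xi^j)_i\ge\kappa$. Fix $\kappa$ small and then $\zeta$
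large, so that \eqref{eq:margin} is positive for every
$\nu\ne(1,1)$.

Let $A'$ be $A$ without the row and column $(1,1)$. By diagonal
dominance, $\det A'>0$. Define $\bar z$ by $\bar z_1^1=-1$ and
$(A\bar z)_\nu=0$ for $\nu\ne(1,1)$, and let $\bar e$ be its
prediction error. Cramer's rule gives
\[
 X_{11}\bar e_1=(A\bar z)_1^1=-\det A/\det A'>0 .
\]
The rows $(2,2)$ and $(3,3)$ give $\bar e_2=\bar e_3=0$. The rows
$(2,1)$ and $(3,1)$ then give $L_1\bar z^1=0$, that is,
$\bar z^1=-\one$. The row $(1,2)$ gives
$\zeta(L_2\bar z^2)_1=-X_{12}\bar e_1\ne0$, so the entries of
$\bar z^2$ are not all equal.

\emph{Step 4: a trapping region.} Put $a_{\min}=1-\delta$ with
$\delta>0$ small. The projection then keeps
$z_i^1\ge-\delta=\delta\bar z_i^1$. Consider the box
\[
 \mathcal B=\{z:\ |z_\nu-\delta\bar z_\nu|\le\delta\eta\,\xi_\nu
 \ \text{ for all }\nu\}.
\]
Its lower faces with $j=1$ cannot be reached. On any other face,
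the projection does not affect the normal coordinate. By step 3 we
can fix $\eta,\chi>0$, independent of $\delta$, such that
\begin{equation}
 (Az)_1^1\ge\chi\delta,\qquad e_1\ge\chi\delta,\qquad
 \max_{i,k}|z_i^2-z_k^2|\ge\chi\delta\qquad\text{on }\mathcal B.
 \label{eq:box}
\end{equation}
After decreasing $\chi$, the inward normal component of $-Az$ is
at least $\chi\delta$ on every reachable face. This follows from
\eqref{eq:box} for $\nu=(1,1)$, and from \eqref{eq:margin} for the
other coordinates.

Let $r$ and $\delta$ be small, with $r$ so small that the graphs
are constant and \eqref{eq:trap} holds for $\|P-P^*\|\le r$.
Suppose that a solution has stayed in this ball and in
$\mathcal B$ up to time $t$. We have
$\gamma\Lambda_i(t)=\int_0^t\alpha\exp(-\alpha(t-t'))
\K_i(t')\K_i(t')^\trp dt'$. Hence, with $C$ independent of
$r,\delta,k_1$ and $\alpha$,
\begin{gather*}
 \|g+Az\|_\infty\le C\delta\bigl(r+\exp(-\alpha t)\bigr)+Ck_1,\\
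 \|\hat C-T(P)\|\le C\delta,\qquad
 |\K(p_1)^\trp\tilde a_1-e_1|\le Cr\delta .
\end{gather*}
Choose, in this order, $r$ with $Cr<\chi/4$, $\delta$ with
$C\delta<r/4$, and $k_1$ with $Ck_1<\chi\delta/4$. The speed of
$z$ in $\mathcal B$ is now bounded independently of $\alpha$. Let
$\mathcal B'$ be the concentric box of half the size. Choose
$\alpha$ so large that $C\exp(-\sqrt\alpha)<\chi/4$, and that $z$
cannot travel from $\mathcal B'$ to the boundary of $\mathcal B$
in time $\alpha^{-1/2}$.

Start with $\|P-P^*\|<r$, with $z$ in the interior of
$\mathcal B'$, and with all $z_i^1>-\delta$. These initial
conditions form a non-empty open set. By \eqref{eq:trap}, $\dot P$
points strictly inwards on the sphere $\|P-P^*\|=r$ as long as
$z\in\mathcal B$. The error $z$ cannot reach a face of
$\mathcal B$ before time $\alpha^{-1/2}$. After that time
$\|g+Az\|_\infty<3\chi\delta/4$, so $\dot z$ points strictly
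inwards on every reachable face. The solution therefore stays in
the ball and in $\mathcal B$ forever. Statement 3 follows from
\eqref{eq:box} and $Cr<\chi/4$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}
We have studied consensus rules that choose a separate graph for
each Gaussian source. For non-collinear agents at rest, a reliable
rule must have least-squares form. With all widths allowed, and
influence retained on narrow sources, the reliable rules are
exactly those with constant influence. With widths bounded below,
the reliable rules near undirected consensus are exactly those of
least-squares form, and remark \ref{rem:design} gives one that
favours better placed agents. The directed rule is stable at rest
for two sources with different nearest agents, but it can fail
with three, also in closed loop.

Our positive results concern the error system at rest. We have not
extended them to moving agents, and we have not determined which
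rules of least-squares form are reliable outside the two settings
above.

\begin{thebibliography}{99}

\bibitem[Abdul~Razak et~al.(2019)]{razak2019}
Abdul Razak R, Sukumar S, Chung H (2019) Distributed adaptive
coverage control of differential drive robotic sensors.
arXiv:1908.01161

\bibitem[Alghunaim and Sayed(2020)]{alghunaim2020}
Alghunaim SA, Sayed AH (2020) Distributed coupled multi-agent
stochastic optimization. IEEE Trans Autom Control 65(1).
arXiv:1712.08817

\bibitem[Artstein-Avidan and Slomka(2017)]{artstein2017}
Artstein-Avidan S, Slomka BA (2017) The fundamental theorems of
affine and projective geometry revisited. Commun Contemp Math
19(5). arXiv:1604.01762

\bibitem[B\'ar\'any et~al.(2021)]{barany2021}
B\'ar\'any I, P\'or A, Valtr P (2021) Orientation preserving maps
of the square grid. In: Proc 37th Int Symp on Computational
Geometry

\bibitem[Bose and Morin(2004)]{bose2004}
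Bose P, Morin P (2004) Online routing in triangulations. SIAM J
Comput 33(4):937--951

\bibitem[Chen et~al.(2014)]{chen2014}
Chen W, Wen C, Hua S, Sun C (2014) Distributed cooperative
adaptive identification and control for a group of continuous-time
systems with a cooperative PE condition via consensus. IEEE Trans
Autom Control 59(1):91--106

\bibitem[Cort\'es et~al.(2004)]{cortes2004}
Cort\'es J, Mart\'inez S, Karatas T, Bullo F (2004) Coverage
control for mobile sensing networks. IEEE Trans Robot Autom
20(2):243--255

\bibitem[Javed et~al.(2022)]{javed2022}
Javed MU, Poveda JI, Chen X (2022) Excitation conditions for
uniform exponential stability of the cooperative gradient
algorithm over weakly connected digraphs. IEEE Control Syst Lett
6:67--72

\bibitem[Mairhuber(1956)]{mairhuber1956}
Mairhuber JC (1956) On Haar's theorem concerning Chebychev
approximation problems having unique solutions. Proc Amer Math Soc
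7:609--615

\bibitem[McConway(1981)]{mcconway1981}
McConway KJ (1981) Marginalization and linear opinion pools. J
Amer Statist Assoc 76:410--414

\bibitem[Mitra and Sundaram(2018)]{mitra2018}
Mitra A, Sundaram S (2018) Distributed observers for LTI systems.
IEEE Trans Autom Control 63(11):3689--3704

\bibitem[Olfati-Saber et~al.(2007)]{olfati2007}
Olfati-Saber R, Fax JA, Murray RM (2007) Consensus and cooperation
in networked multi-agent systems. Proc IEEE 95(1):215--233

\bibitem[Pinkus(2010)]{pinkus2010}
Pinkus A (2010) Totally Positive Matrices. Cambridge University
Press

\bibitem[Plata-Chaves et~al.(2015)]{plata2015}
Plata-Chaves J, Bogdanovi\'c N, Berberidis K (2015) Distributed
diffusion-based LMS for node-specific adaptive parameter
estimation. IEEE Trans Signal Process 63(13). arXiv:1408.3354

\bibitem[Ren and Beard(2005)]{ren2005}
Ren W, Beard RW (2005) Consensus seeking in multiagent systems
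under dynamically changing interaction topologies. IEEE Trans
Autom Control 50(5):655--661

\bibitem[Schwager et~al.(2009)]{schwager2009}
Schwager M, Rus D, Slotine JJ (2009) Decentralized, adaptive
coverage control for networked robots. Int J Rob Res
28(3):357--375

\bibitem[Sethares(1992)]{sethares1992}
Sethares WA (1992) Adaptive algorithms with nonlinear data and
error functions. IEEE Trans Signal Process 40(9):2199--2206

\end{thebibliography}

\end{document}
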